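# Low-Rank Double-Sided Least Squares from a Nearly Instance-Optimal Number of Entries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Given $C\in\mathbb R^{m\times d_1}$ and $R\in\mathbb R^{d_2\times n}$, the middle factor of a CUR decomposition solves $\min_Z\|A-CZR\|_F$. Existing relative-error solvers for arbitrary $A$ read at least $d_1d_2$ entries. We study, for every pair $(C,R)$, how many entries are needed when the benchmark is the best middle factor of low rank. Let $d=d_1+d_2$ and $k,r\le\min(d_1,d_2)$. Approximating the optimal $CZR$ in spectral norm, within $1/\sqrt k$ times the best rank-$k$ Frobenius residual, requires $\Omega(H(1/k)+kd)$ entries, where $H$ is a product of two fractional hitting numbers determined by $C$ and $R$. An adaptive algorithm attains this bound up to polylogarithmic factors in the count and in the argument of $H$. For $(1+\epsilon)$ Frobenius error against rank $r$, the complexity lies between $\Omega(H(\epsilon)+rd)$ and $\tilde O(H(c\epsilon^4)+rd/\epsilon^8)$, for a constant $c>0$. For any $C$ and a sufficiently wide Gaussian $R$, $\tilde O(rd/\epsilon)$ entries suffice in polynomial time, while non-adaptive sampling can require $\Omega(d_1d_2)$. The general bounds count entries only. They use optimal hitting weights, which we do not know how to compute efficiently.**

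***Index Terms*—CUR Decomposition, Sublinear Algorithm, Adaptive Sampling, Query Complexity.**

## I. Introduction

A CUR decomposition approximates a matrix $A\in\mathbb R^{m\times n}$ using a matrix $C$ of $d_1$ columns, a matrix $R$ of $d_2$ rows, and a small middle factor. The best middle factor is $Z_{opt}=C^+AR^+$, which depends on all of $A$. Luan and Zhao [1] treated its computation as a double-sided least squares problem with arbitrary $A$, $C$ and $R$. They showed that $O(d_1^2d_2^2\epsilon^{-2})$ sampled entries give relative error $1+\epsilon$. Active linear regression [2] lowers this to $O(d_1d_2/\epsilon)$. A method that competes with every $Z$ must read at least one entry per unknown.

In CUR approximation, however, the columns and rows are oversampled, and the benchmark has low rank. The relevant quantity is
$$\mathrm{OPT}_r=\min_{\operatorname{rank}Z\le r}\|A-CZR\|_F,$$
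which involves fewer than $rd$ unknowns, where $d=d_1+d_2$. We ask for which $C$ and $R$ this saving in unknowns becomes a saving in entries. We consider two guarantees for the output $Z$:
$$\|A-CZR\|_F^2\le(1+\epsilon)\,\mathrm{OPT}_r^2, \tag{1}$$
$$\|C(Z-Z_{opt})R\|_2^2\le \mathrm{OPT}_k^2/k. \tag{2}$$
As in [1], the output may have larger rank than the benchmark. Guarantee (2) is the matrix analogue of the $\ell_\infty/\ell_2$ guarantee in sparse recovery [3].

Fix $C$ and $R$. Let $N_F(r,\epsilon)$ and $N_2(k)$ be the least numbers of entries with which a randomized adaptive algorithm achieves (1) and (2), respectively, with probability $2/3$ for every $A$.

An algorithm must pay for the unknowns. It must also locate any block of $A$ that could hide a significant rank-one component. We measure the cost of this search by a quantity $H(\eta)$, defined in Section III. Our main result is that these are the only two costs, and that they add. For every $C$, $R$ and $k\le\min(d_1,d_2)$,
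$$\tfrac15\big(H(1/k)+kd\big)\le N_2(k)\le L^{O(1)}\big(H(c/(kL^2))+kd\big),$$
where $L$ is logarithmic in the input parameters and $c>0$ is an absolute constant.

For (1) we prove two upper bounds. Up to logarithmic factors and a change in the argument of $H$, one is tight for every rank when $\epsilon$ is fixed. The other is tight in the same sense for fixed rank, when the leverage scores are at most $\epsilon$. No assumption is made on $A$.

## II. Related Work

Relative-error CUR decompositions were developed by Drineas, Mahoney and Muthukrishnan [4] and made optimal in size by Boutsidis and Woodruff [5]. Wang, Zhang and Zhang [6] and Ye et al. [7] compute the middle factor from a sampled submatrix. Bakshi, Chepurko and Woodruff [8] do the same under a rank constraint, and Fahrbach, Fu and Ghadiri [9] accelerate the underlying Kronecker regression. All these solvers read at least $d_1d_2$ entries. Trunschke [10] showed that the generalized leverage scores of a low-rank model class equal those of its linear span, so bounds based on these scores give no saving.

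Inductive matrix completion [11]–[14] achieves sample sizes nearly linear in $d$. These results assume a low-rank target with incoherence or random-feature conditions, and they do not characterize the complexity for a given pair $(C,R)$.

We use several known ideas:

- Krishnamurthy and Singh [15] probe columns on a few entries to decide how to sample them.
- Our estimator has the structure of multilevel Monte Carlo [16].
- Lemma 3 is a noisy version of length-squared sampling [17], [18].
- Lemma 4 uses Clarkson's sampling argument [19] and maximal-volume interpolation [20].
- Theorem 3 uses singular value projection [21] and the soft-thresholding argument of Koltchinskii, Lounici and Tsybakov [22].
- The lower bounds adapt the arguments for randomized certificate complexity [23] and for active regression [2].

The contributions of this paper are the characterization by $H$ and the algorithms that attain it.

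## III. Notations

We write $X_i$ and $X^j$ for a row and a column of $X$, and $X_S$ for the rows in $S$. The rank-$r$ truncated SVD is $[X]_r$, and $\|X\|_{(r)}=\|[X]_r\|_F$ is a unitarily invariant norm. For a subspace $\mathcal X$, the orthogonal projections onto it and onto its complement are $P_{\mathcal X}$ and $P_{\mathcal X}^\perp$. The diagonal entries of $P_{\mathcal X}$ are its leverage scores. For nonnegative weights $p$, we let $p(T)=\sum_{i\in T}p_i$, and $|p|$ is the total weight.

Without loss of generality, $C$ and $R$ have full rank. Let $\mathcal U$ be the column space of $C$ and $\mathcal V$ the row space of $R$, with projections $P$ and $Q$. The matrices $CZR$ form the space $\mathcal U\otimes\mathcal V$. With $M=PAQ=CZ_{opt}R$,
$$\mathrm{OPT}_r^2=\|A-M\|_F^2+\|M-[M]_r\|_F^2 .$$

**Definition 1.** *Let $0<\alpha\le1$. A set $T$ of coordinates is $\alpha$-heavy for $\mathcal X$ if $\sum_{i\in T}u_i^2\ge\alpha$ for some unit vector $u\in\mathcal X$. Weights $p\ge0$ form an $\alpha$-cover of $\mathcal X$ if $p(T)\ge1$ for every $\alpha$-heavy $T$. Let $h_\alpha(\mathcal X)$ be the least total weight of an $\alpha$-cover, and let*
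$$H(\eta)=\max_{\alpha\beta\ge\eta}h_\alpha(\mathcal U)\,h_\beta(\mathcal V).$$

We use three elementary facts.

**(F1)** If $a$ is supported on a set that is not $\alpha$-heavy for $\mathcal X$, then $\|P_{\mathcal X}a\|^2\le\alpha\|a\|^2$, by Cauchy–Schwarz.

**(F2)** A cover of $\mathcal X$ also covers its subspaces. If $\ell$ is the vector of leverage scores of $\mathcal X$, then $\ell/\alpha$ is an $\alpha$-cover. Hence $1\le h_\alpha(\mathcal X)\le\dim\mathcal X/\alpha$.

**(F3)** Sample each coordinate of a vector $g$ independently with probability $\min(1,\ell_i/\xi)$, divide it by that probability, and apply $P_{\mathcal X}$. The result is unbiased for $P_{\mathcal X}g$, with mean squared error at most $\xi\|g\|^2$. It reads at most $\dim\mathcal X/\xi$ coordinates on average. We call it a *$\xi$-estimate*.

Let $L=\lceil c_0\log(2mn/\epsilon)\rceil$ for a large constant $c_0$, where $\epsilon=1/k$ in problem (2). The notation $\tilde O$ hides powers of $L$, and $c$ denotes small positive absolute constants.

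An event holds *with high probability* (w.h.p.) if, given the past, it fails with probability at most $mn\,e^{-L/16}$. A run involves at most $mnL^{O(1)}$ such events, so all of them hold with probability at least $0.99$. In bounds on expected errors and costs, runs in which one of them fails are counted as contributing zero.

## IV. Theoretical Results

We first estimate $PGQ$ with additive error, for any matrix $G$ whose entries can be queried. We then apply the estimators to residuals $G=A-B$ to obtain relative error. Finally, we prove the lower bounds.

### A. Randomized Algorithms for Estimating the Projection

A *$(\gamma,r)$-estimator* is a procedure that, for every $G$, returns $\hat G\in\mathcal U\otimes\mathcal V$ with
$$\mathbb E\|\hat G-PGQ\|_{(r)}^2\le\gamma\|G\|_F^2 .$$

To *draw $I$ from $p$* means to include each $i$ independently with probability $\bar p_i=\min(1,Lp_i)$. For a vector $a$, define
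$$\theta(a)=2\sum_{i\in I}\frac{a_i^2}{\bar p_i},\qquad T(a)=\{i:a_i^2>2\theta(a)p_i\}. \tag{3}$$

A *pilot* with weights $(p,\pi)$ draws rows $I$ from $p$ and, independently, columns $J$ from $\pi$. It defines $\theta_j=\theta(G^j)$ and $T_j=T(G^j)$ for every column $j$. It then applies (3), with $J$ and $\pi$, to the vector $(\sqrt{\theta_j})_j$. This gives a number $\Theta$ and a set $D=\{j:\theta_j>2\Theta\pi_j\}$. The pilot reads only the block $I\times J$, which determines $\Theta$. Any other $\theta_j$ can be obtained later by reading $|I|$ entries.

Algorithm 1 draws several estimates and keeps the directions in which they agree. It repeats on the other directions, whose dimension is at most half as large. Write $\nu_j=Q_{jj}$.

---

**Algorithm 1:** Estimation by halving

**Input:** $G$, a rank $r$, and $\eta=2^{-\Lambda}$ with $\Lambda\ge1$.

Set $\lambda=rL$, $q=\lambda/\eta$, $\alpha_t=2^{-t}$, $\beta_t=\eta/\alpha_t$, $\mathcal X=\mathcal U$ and $\hat G=0$. While $\mathcal X\ne\{0\}$, perform the following stage.

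1. Let $K=\dim\mathcal X$, and let $\ell$ be the leverage scores of $\mathcal X$. For $t=1,\dots,\Lambda$, let $p^{(t)}$ be whichever has smaller total weight: $\ell/\alpha_t$ or an optimal $\alpha_t$-cover of $\mathcal U$. Let $\pi^{(t)}$ be an optimal $\beta_t$-cover of $\mathcal V$. Run a pilot with these weights to define $I_t,\theta_{tj},T_{tj},\Theta_t,D_t$.

2. The *level* of entry $(i,j)$ is the first $t$ with $i\notin T_{tj}$, if there is one. Let $G^{(t)}$ keep the entries of level $t$ in columns outside $D_t$, and be zero elsewhere. This matrix is not formed explicitly.

3. For each $t$ with $\Theta_t>0$, set
$$s_j=\min\Big(1,\ \lambda\pi^{(t)}_j+\frac{q\alpha_t\nu_j}{K}\Big),\qquad w_{ij}=q\ell_i\Big(\frac{\theta_{tj}}{\Theta_t}+\frac{\nu_j}{K}\Big).$$
Select each column $j$ with probability $s_j$ and read it on $I_1,\dots,I_t$. If $j\notin D_t$, sample each of its entries with probability $\min(1,w_{ij}/s_j)$. All choices are independent. Divide each sampled entry of $G^{(t)}$ by its overall sampling probability to get $\tilde G^{(t)}$. Put $Y=P_{\mathcal X}\big(\sum_t\tilde G^{(t)}\big)Q$.

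4. With the pilots fixed, perform Step 3 independently $L$ times to get $Y^{(1)},\dots,Y^{(L)}$. Let $\mathcal X'\subseteq\mathcal X$ be spanned by the top $\lfloor K/2\rfloor$ left singular vectors of
$$W=[\,Y^{(1)}-Y^{(1)},\ \dots,\ Y^{(1)}-Y^{(L)}\,].$$

5. Add $(P_{\mathcal X}-P_{\mathcal X'})Y^{(1)}$ to $\hat G$, and replace $\mathcal X$ by $\mathcal X'$.

**Output:** $\hat G$.

---

Algorithm 1 pays the search cost about $r$ times. Algorithm 2 avoids this factor by using the columns it finds to locate rows, at the price of a worse dependence on the accuracy.

---

**Algorithm 2:** Estimation by a column and row sweep

**Input:** $G$, a rank $r$, and $0<\alpha<1$. Set $q=r/\alpha^3$.

1. Run a pilot with optimal $\alpha$-covers $p$ of $\mathcal U$ and $\pi$ of $\mathcal V$. Put $s_j=0$ for $j\in D$, and $s_j=\min(\bar\pi_j,q\theta_j/\Theta)$ otherwise, with $0/0=0$. To sample with probabilities $s_j$, draw columns from $\pi$, compute their $\theta_j$, and keep each with probability $s_j/\bar\pi_j$.

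2. Sample columns with probabilities $s_j$, and form $\alpha$-estimates of their projections $PG^j$. Let $\mathcal X$ be the span of the estimates.

3. Take a second such sample $J'$, with fresh estimates $\hat y_j$. Put $\rho_i=2\sum_{j\in J'}(P_{\mathcal X}^\perp\hat y_j)_i^2/s_j$.

4. Sample rows independently with probabilities $\min(1,q\rho_i/|\rho|)$, and form $\alpha$-estimates of their projections $G_iQ$. Let $\mathcal Y$ be the span of the estimates.

**Output:** an $\alpha$-estimate of the projection of $G$ onto $\mathcal X\otimes\mathcal V+\mathcal U\otimes\mathcal Y$.

---

### B. Guarantee for Algorithm 1

A sample can miss most of the norm of a vector. The first lemma shows that the missed part lies on a set of small weight.

**Lemma 1.** *Fix $a$, and draw $I$ from $p$. Then $\mathbb E\,\theta(a)\le2\|a\|^2$, and with probability at least $1-e^{-L/16}$,*
$$p(T(a))\le\tfrac12,\qquad\sum_{i\notin T(a)}a_i^2\le\theta(a). \tag{4}$$
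*If $p$ is an $\alpha$-cover of $\mathcal X$, then (4) implies that $T(a)$ is not $\alpha$-heavy and*
$$\|P_{\mathcal X}a\|\le\sqrt{\theta(a)}+\sqrt\alpha\,\|a\|. \tag{5}$$

*Proof.* The bound on the mean is immediate. Let $\varphi(x)=\sum_i\min(a_i^2,2xp_i)$, and let $x_0\ge0$ be the largest solution of $\varphi(x)=x$. Since $\varphi$ is continuous and bounded, $\varphi(x)<x$ for $x>x_0$.

Suppose $x_0>0$. The sum $\sum_{i\in I}\min(a_i^2,2x_0p_i)/\bar p_i$ has mean $x_0$. Its non-deterministic terms are independent and lie in $[0,2x_0/L]$. By the Chernoff bound, it is at least $x_0/2$ with probability at least $1-e^{-L/16}$. In that case $\theta=\theta(a)\ge x_0$. This inequality also holds trivially when $x_0=0$.

Hence $\varphi(\theta)\le\theta$, that is,
$$\sum_{i\notin T(a)}a_i^2+2\theta\,p(T(a))\le\theta .$$
This proves (4) when $\theta>0$. If $\theta=0$, then $x_0=0$ and $T(a)$ is the support of $a$. For small $x>0$ we have $2x\,p(T(a))=\varphi(x)<x$, so (4) holds again. Finally, (5) follows from (4) and (F1). □

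In particular, a pilot satisfies $\mathbb E\,\Theta\le4\|G\|_F^2$. With high probability, (4) holds for every column, $\pi(D)\le\frac12$, and $\sum_{j\notin D}\theta_j\le\Theta$. We then call the pilot *successful*.

**Lemma 2.** *Condition on successful pilots in a stage of Algorithm 1. Let $\bar Y=\mathbb EY$ and $\delta^2=9\sum_t\Theta_t/q$. Then*
$$\|\bar Y-P_{\mathcal X}GQ\|_F^2\le2\eta(\Lambda+1)\|G\|_F^2, \tag{6}$$
$$\mathbb E\|Y-\bar Y\|_F^2\le3K\|G\|_F^2/q, \tag{7}$$
$$\mathbb E\|(Y-\bar Y)v\|^2\le\delta^2\quad\text{for every unit }v\in\mathcal V. \tag{8}$$

*Proof.* Rows with $\ell_i=0$ and columns with $\nu_j=0$ are annihilated by the projections, so we ignore them. If $\Theta_t=0$, then $G^{(t)}=0$. Thus $\bar Y=P_{\mathcal X}\big(\sum_tG^{(t)}\big)Q$.

*Bias.* For $t>1$, the entries of level $t$ in column $j$ lie in $T_{t-1,j}$. By (F1), every vector $g$ supported on them satisfies
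$$\|P_{\mathcal X}g\|^2\le2\alpha_t\|g\|^2. \tag{9}$$
This also holds for $t=1$, since $2\alpha_1=1$.

The matrix $G-\sum_tG^{(t)}$ splits into $\Lambda+1$ parts with disjoint supports. One part $F$ consists of the entries without a level. Its columns are supported on the sets $T_{\Lambda j}$, so $\|P_{\mathcal X}F\|_F^2\le\eta\|F\|_F^2$. Each other part $F$ consists of the level-$t$ entries in the columns $D_t$, for some $t$. The set $D_t$ is not $\beta_t$-heavy for $\mathcal V$, so (F1) and (9) give
$$\|P_{\mathcal X}FQ\|_F^2\le\beta_t\|P_{\mathcal X}F\|_F^2\le2\eta\|F\|_F^2 .$$
The triangle and Cauchy–Schwarz inequalities now give (6).

*Variance.* The errors of different levels and columns are independent and centered, so their variances add. Fix $t$ and drop it from the notation. Let $b_j$ be the squared norm of column $j$ of $G^{(t)}$. For $j\notin D$ we have $b_j\le\theta_j\le2\Theta\pi_j$, and also $\sum_jb_j\le\Theta$.

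Let $\tau_j=\mathbb E\|P_{\mathcal X}(\tilde G^{(t)}-G^{(t)})^j\|^2$. Conditioning on whether column $j$ is selected, and using (9), gives
$$\tau_j\le\Big(\frac1{s_j}-1\Big)2\alpha b_j+\sum_i\frac{\ell_i(G^{(t)}_{ij})^2}{w_{ij}}
\le\mathbf 1_{s_j<1}\frac{2\alpha b_j}{s_j}+\min\Big(\frac\Theta q,\frac{Kb_j}{q\nu_j}\Big). \tag{10}$$
When $s_j<1$ we have $s_j\ge q\alpha\nu_j/K$. So the Frobenius variance at this level is $\sum_j\nu_j\tau_j\le3K\sum_jb_j/q$. Summing over levels gives (7).

For (8), we must bound $\sum_jv_j^2\tau_j$. Let $S=\{j:\pi_j<1,\ v_j^2>2\beta\pi_j\}$. We claim that $\sum_{j\in S}v_j^2<\beta$.

For $j\in S$, the singleton $\{j\}$ has weight below 1, so $v_j^2<\beta$. If the claim failed, a minimal subset of $S$ with $\sum v_j^2\ge\beta$ would have $\sum v_j^2<2\beta$. By the definition of $S$, its $\pi$-weight would be below 1. This is impossible for a $\beta$-heavy set, and the claim follows.

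If $s_j<1$, then $\pi_j<1$ and $s_j\ge\lambda\pi_j$. For such $j$ we use $v_j^2/s_j\le2\beta/\lambda$ outside $S$, and $b_j/s_j\le2\Theta/\lambda$ inside $S$. Then (10) gives
$$\sum_jv_j^2\tau_j\le2\alpha\cdot\frac{4\beta\Theta}{\lambda}+\frac\Theta q=\frac{9\Theta}q .$$
Summing over levels gives (8). □

Inequality (8) concerns one direction at a time, and a single copy of $Y$ can have large spectral error. The halving step converts (8) into a bound for all directions together.

**Theorem 1.** *If $\Lambda=O(L)$, then Algorithm 1 is an $(O(L^2\eta),r)$-estimator. It reads $\tilde O(rH(\eta)+rd/\eta)$ entries on average.*

*Proof.* Fix a stage and condition on its pilots. For the analysis, define subspaces $\mathcal V=\mathcal W_0\supseteq\mathcal W_1\supseteq\cdots$ as follows. Restrict $Y^{(l)}-\bar Y$ to $\mathcal W_{l-1}$. Let $\mathcal W_l$ be spanned by its right singular vectors whose squared singular values exceed $2\delta^2$. Put $Q_l=P_{\mathcal W_{l-1}}-P_{\mathcal W_l}$, so that $\|(Y^{(l)}-\bar Y)Q_l\|_2^2\le2\delta^2$.

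Since $Y^{(l)}$ is independent of $\mathcal W_{l-1}$, (8) gives $\mathbb E\dim\mathcal W_l\le\frac12\mathbb E\dim\mathcal W_{l-1}$. Thus $\mathcal W_L=\{0\}$ except with probability $d_22^{-L}$. In that case $\sum_lQ_l=Q$, and
$$Y^{(1)}-\bar Y=\sum_l(Y^{(1)}-Y^{(l)})Q_l+\sum_l(Y^{(l)}-\bar Y)Q_l . \tag{11}$$

The ranges of the $Q_l$ are orthogonal, so the second sum has squared spectral norm at most $2L\delta^2$. The first sum is $W$ times a matrix of norm at most 1. With $\Pi=P_{\mathcal X}-P_{\mathcal X'}$, the choice of $\mathcal X'$ and (7) give
$$\mathbb E\|\Pi W\|_2^2\le\frac2K\,\mathbb E\|W\|_F^2\le\frac{12L}q\|G\|_F^2 .$$
Averaging over the pilots, $\mathbb E\delta^2\le36\Lambda\|G\|_F^2/q$. Combining these bounds with (6) and (11), we obtain
$$\mathbb E\|\Pi Y^{(1)}-\Pi GQ\|_{(r)}^2=O\Big(\frac{rL\Lambda}{q}+\Lambda\eta\Big)\|G\|_F^2=O(L\eta)\|G\|_F^2 .$$

There are $O(L)$ stages. Their projections $\Pi$ are mutually orthogonal and sum to $P$. The square of $\|\cdot\|_{(r)}$ is subadditive over matrices with orthogonal column spaces, which proves the error bound.

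For the cost, $|p^{(t)}|$ is nondecreasing in $t$, is at most $K/\alpha_t$, and satisfies $|p^{(t)}||\pi^{(t)}|\le H(\eta)$. A pilot therefore reads at most $L^2H(\eta)$ entries on average. One level of Step 3 reads on average at most
$$\Lambda L|p^{(t)}|\sum_js_j+\sum_{i,\ j\notin D_t}w_{ij}\le\Lambda L\big(\lambda H(\eta)+qd_2\big)+qd$$
entries. There are $L^{O(1)}$ levels, copies and stages. □

### C. Guarantee for Algorithm 2

**Lemma 3.** *Let $Y$ have columns $y_j$, with $\|Y\|_F\le1$. Include each $j$ in $J$ independently with probability $s_j$, where $(1-s_j)\|y_j\|^2\le\mu s_j$. Let $\hat y_j$ be independent of $J$, with $\sum_j\mathbb E\|\hat y_j-y_j\|^2\le\alpha$. If $\mathcal X$ contains $\hat y_j$ for all $j\in J$, then*
$$\mathbb E\|P_{\mathcal X}^\perp Y\|_{(r)}^2\le\sqrt{r\mu}+\alpha .$$

*Proof.* The matrix $\Gamma=YY^T-\sum_{j\in J}y_jy_j^T/s_j$ satisfies
$$\mathbb E\|\Gamma\|_F^2=\sum_{y_j\ne0}(1/s_j-1)\|y_j\|^4\le\mu .$$
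Let $\Pi$ be any orthogonal projection of rank at most $r$ that annihilates $\mathcal X$. Then
$$\|\Pi Y\|_F^2=\operatorname{tr}(\Pi\Gamma)+\sum_{j\in J}\frac{\|\Pi(y_j-\hat y_j)\|^2}{s_j}\le\sqrt r\,\|\Gamma\|_F+\sum_{j\in J}\frac{\|y_j-\hat y_j\|^2}{s_j}.$$
Maximize over $\Pi$ and take expectations. □

**Theorem 2.** *Algorithm 2 is an $(O(\sqrt\alpha),r)$-estimator. It reads $O(L^2h_\alpha(\mathcal U)h_\alpha(\mathcal V)+rd/\alpha^4)$ entries on average.*

*Proof.* The pilot and the computation of the $\theta_j$ account for the first term of the cost. Each of Steps 2–4 samples at most $q$ columns or rows on average, and the final space has expected dimension at most $qd$. By (F3), the remaining cost is $O(qd/\alpha)$.

For the error, normalize $\|G\|_F=1$. The projection estimated in the output equals $PGQ-M'$, where
$$M'=(P-P_{\mathcal X})\,G\,(Q-P_{\mathcal Y}).$$
It therefore suffices to prove $\mathbb E\|M'\|_{(r)}^2=O(\sqrt\alpha)$.

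Split $PG=Y_{neg}+Y_{dif}+Y_{con}$ by columns, as follows.

- A column is *negligible* if $j\in D$ or $\theta_j\le\alpha\|G^j\|^2$. By (F1) and (5), $\|Y_{neg}Q\|_F\le3\sqrt\alpha$. By (5), every other column has $\|PG^j\|^2\le4\theta_j$.

- A remaining column is *diffuse* if $s_j=q\theta_j/\Theta$. Lemma 3 with $\mu=4\Theta/q$ gives $\mathbb E\|P_{\mathcal X}^\perp Y_{dif}\|_{(r)}^2\le4\sqrt{r/q}+\alpha\le5\alpha$.

- The other columns are *concentrated*. They have $s_j=\bar\pi_j$.

The matrix $F=P_{\mathcal X}^\perp Y_{con}$ is fixed before Step 3. On the concentrated columns, $J'$ is distributed as a draw from $\pi$. So (5) applies w.h.p. to every row of $F$, and gives
$$\|F_iQ\|\le\sqrt{\rho_i}+e_i+\sqrt\alpha\,\|F_i\|,$$
where $e_i^2=2\sum_{j\in J'}\big(P_{\mathcal X}^\perp(\hat y_j-PG^j)\big)_i^2/s_j$. By (F3), $\mathbb E\sum_ie_i^2\le2\alpha$ and $\mathbb E|\rho|\le4$.

Let $S=\{i:\rho_i>\alpha\|G_i\|^2\}$. Then $\sum_{i\notin S}\rho_i\le\alpha$, so $\mathbb E\|F_{S^c}Q\|_F=O(\sqrt\alpha)$. Adding the negligible and diffuse parts gives
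$$\mathbb E\|M'_{S^c}\|_{(r)}=O(\sqrt\alpha). \tag{12}$$
For the rows in $S$, Lemma 3 applies to Step 4 with $\mu=|\rho|/(\alpha q)$. It gives
$$\mathbb E\|G_S(Q-P_{\mathcal Y})\|_{(r)}^2\le2\sqrt{r/(\alpha q)}+\alpha=3\alpha. \tag{13}$$

Finally, let $X=[M']_r$. Then $\|X\|_F\le1$ and $X=(P-P_{\mathcal X})X(Q-P_{\mathcal Y})$. Also, $X$ equals $M'$ multiplied on the right by a projection of rank at most $r$. Therefore
$$\|M'\|_{(r)}^2=\langle X,G\rangle=\langle X_S,G_S(Q-P_{\mathcal Y})\rangle+\langle X_{S^c},G_{S^c}\rangle\le\|G_S(Q-P_{\mathcal Y})\|_{(r)}+\|M'_{S^c}\|_{(r)} .$$
The claim follows from (12) and (13). □

### D. Relative Error Bounds

Iterating an estimator from $B=0$ would take a number of steps that depends on $\|A\|_F/\mathrm{OPT}_r$, which is unbounded. We first find a crude starting point.

**Lemma 4.** *Reading $\tilde O(h_{1/4}(\mathcal U)h_{1/4}(\mathcal V)+rd)$ entries on average, one can compute $B_0\in\mathcal U\otimes\mathcal V$ such that $\|A-B_0\|_F\le(2mn)^{O(1)}\mathrm{OPT}_r$, unless a high-probability event fails.*

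*Proof.* Call an error *small* if it is at most $(2mn)^{O(1)}\mathrm{OPT}_r$, and let $B=[M]_r$.

Every subspace $\mathcal Z\subseteq\mathbb R^m$ has an *interpolation operator*. This is a projection onto $\mathcal Z$, of norm at most $2m$, that uses only $\dim\mathcal Z$ coordinates. To obtain it, choose a square submatrix of a basis matrix whose volume cannot be doubled by a row exchange, and apply Cramer's rule.

Interpolating $A^j$ in $\mathcal U$ gives, from $d_1$ entries, a vector in $\mathcal U$ that equals $B^j$ up to small error. Similarly, any row of $B$ is available with small error from $d_2$ entries, and any entry of $B$ from one entry.

Add $1/m$ to each weight of an optimal $\frac14$-cover of $\mathcal U$, which at most doubles its total. If $I$ is drawn from these weights, then $\theta(a)\le2m\|a_I\|^2$. By (5), every fixed $a\in\mathcal U$ satisfies w.h.p.
$$\|a\|\le3\sqrt m\,\|a_I\|. \tag{14}$$

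The following procedure recovers any given set of columns of $B$. Initially all of them are active. Each round has three steps.

1. Draw $8rL$ active columns uniformly and independently, and obtain them with small error. Let $\mathcal Z\subseteq\mathcal U$ be the span of the results.
2. Obtain the rows used by the interpolation operator of $\mathcal Z$. Predict every active column by interpolation in $\mathcal Z$.
3. Draw a fresh $I$, and obtain the active columns on the rows $I$ with small error. Accept the half of the predictions (rounded up) with the least discrepancy on $I$, and deactivate those columns.

Say that a list *represents* a vector if the vector is a combination of at most $r$ of its members, with coefficients in $[-1,1]$. Among any $8r+1$ columns of $B$, a maximal-volume basis represents all the others. By symmetry, $8r$ random active columns fail to represent a further one with probability at most $1/8$. By Markov's inequality, they represent at least half of the active columns with probability at least $3/4$. Step 1 contains $L$ such batches, so w.h.p. one of them succeeds.

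A represented column is within small distance of $\mathcal Z$, so its prediction has small error. Hence every accepted prediction has small discrepancy on $I$. Its error vector lies in $\mathcal U$ and was fixed before $I$ was drawn, so this error is small by (14). Errors are not carried between rounds, and there are $O(L)$ rounds.

Let $J$ be drawn from the corresponding cover of $\mathcal V$. Reading the entries in Step 3 directly, the procedure recovers the columns $J$ of $B$ at the cost stated in the lemma.

Now run the procedure on all columns of $B^T$. Its Step 3 requires exactly the columns of $B$ in such a random set $J$, and we have just shown how to recover them. This multiplies the cost by $O(L)$ and recovers $B$ with small error. Projecting the result onto $\mathcal U\otimes\mathcal V$ gives $B_0$. □

**Theorem 3.** *For all $C$ and $R$, all $1\le k,r\le\min(d_1,d_2)$, and all $0<\epsilon<1$,*
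$$N_2(k)\le L^{O(1)}\big(H(c/(kL^2))+kd\big), \tag{15}$$
$$N_F(r,\epsilon)\le L^{O(1)}\min\Big\{rH(c\epsilon/L^2)+\frac{rd}\epsilon,\ \ H(c\epsilon^4)+\frac{rd}{\epsilon^8}\Big\}. \tag{16}$$
*In (16), the output has rank $O(r/\epsilon)$.*

*Proof.* Let $\mathrm{Est}$ be a $(\gamma,r)$-estimator with $\gamma\le1/64$. Starting from Lemma 4, iterate
$$X_s=B_s+\mathrm{Est}(A-B_s),\qquad B_{s+1}=[X_s]_r .$$
The difference $\Delta_s=X_s-M$ is the error of the estimator.

Expanding $\|X_s-B_{s+1}\|_F^2\le\|X_s-[M]_r\|_F^2$ gives
$$\|B_{s+1}-[M]_r\|_F\le2\|X_s-[M]_r\|_{(2r)}\le2\,\mathrm{OPT}_r+2\sqrt2\,\|\Delta_s\|_{(r)} . \tag{17}$$
Consequently,
$$\mathbb E\|A-B_{s+1}\|_F^2\le18\,\mathrm{OPT}_r^2+\tfrac14\mathbb E\|A-B_s\|_F^2 .$$
After $O(L)$ steps, the iterates $B=B_s$ and $X=X_s$ satisfy
$$\mathbb E\|A-B\|_F^2\le25\,\mathrm{OPT}_r^2,\qquad\mathbb E\|X-M\|_{(r)}^2\le25\gamma\,\mathrm{OPT}_r^2 . \tag{18}$$

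*Proof of (15).* Run Algorithm 1 with rank 1 and $\eta$ of order $c/(kL^2)$. It is a $(c/k,1)$-estimator, and hence a $(c,k)$-estimator. Use it in the iteration with $r=k$. The last call gives $\mathbb E\|X-M\|_2^2\le25c\,\mathrm{OPT}_k^2/k$. By Markov's inequality, $Z=C^+XR^+$ satisfies (2) except with probability $0.05$.

*Proof of (16).* Take $\gamma=c\epsilon$, using either Algorithm 1 with $\eta$ of order $c\epsilon/L^2$ or Algorithm 2 with $\alpha=c\epsilon^2$. Define $\tau$ by $r\tau^2=\epsilon\,\mathrm{OPT}_r^2/40$. By (18), except with probability $0.05$, the matrix $\Delta=X-M$ satisfies $\|\Delta\|_{(r)}^2\le r\tau^2$. In particular, $\sigma_{r+1}(\Delta)\le\tau$.

For the analysis only, let $X^\circ$ be obtained from $X$ by replacing each singular value $\sigma$ with $\max(\sigma-2\tau,0)$. Then $X-X^\circ=2\tau W$, where $W$ is a subgradient of the nuclear norm $\|\cdot\|_*$ at $X^\circ$.

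Put $E=X^\circ-[M]_r$. Let $E'$ be the part of $E$ orthogonal to both singular spaces of $[M]_r$, so that $E-E'$ has rank at most $2r$. Then
$$\langle W,E\rangle\ge\|X^\circ\|_*-\|[M]_r\|_*\ge\|E'\|_*-\sqrt r\,\|E\|_F .$$
Splitting $\Delta$ into $[\Delta]_r$ and the remainder gives
$$\langle\Delta,E\rangle\le\sqrt r\,\tau\|E\|_F+\tau\big(\|E'\|_*+\sqrt{2r}\,\|E\|_F\big).$$
Combining these two bounds,
$$\|M-X^\circ\|_F^2-\|M-[M]_r\|_F^2=2\langle\Delta-2\tau W,E\rangle-\|E\|_F^2\le(3+\sqrt2)^2r\tau^2 .$$
Thus $\|A-X^\circ\|_F^2\le(1+\epsilon/2)\,\mathrm{OPT}_r^2$.

By Weyl's inequality, $\sigma_{2r+j}(X)\le\mathrm{OPT}_r/\sqrt j+\tau\le2\tau$ for $j\ge40r/\epsilon$. So $X^\circ$ lies in the space $\mathcal L$ spanned by $B$ and the first $\lceil42r/\epsilon\rceil$ rank-one terms of the SVD of $X$. This space is known to the algorithm and has dimension at most $d$.

Output $B$ plus a $c\epsilon$-estimate of $P_{\mathcal L}(A-B)$. This reads $O(d/\epsilon)$ further entries on average. The squared error is $\operatorname{dist}(A,\mathcal L)^2$ plus the squared error of the estimate. By (F3) and (18), the latter is at most $\epsilon\,\mathrm{OPT}_r^2/2$ except with probability $0.05$. This proves (1).

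The expected costs follow from Theorems 1 and 2 and Lemma 4. Stopping a run at 100 times the bound on its expected cost makes these bounds worst-case. The total failure probability stays below $1/3$. □

**Remark 1.** *An output of rank at most $r$ is available at the cost (16) with $\epsilon^2$ in place of $\epsilon$. Take $\gamma=c\epsilon^2$ and return $[X]_r$. Its excess squared error is at most $2\langle\Delta,[X]_r-[M]_r\rangle$. By (17) and (18), this has expectation $O(\sqrt\gamma)\,\mathrm{OPT}_r^2$.*

### E. Lower Bounds and Algorithm Complexity

**Theorem 4.** *Let $C$, $R$, $k$, $r$ and $\epsilon$ be as in Theorem 3.*

*(a) $N_2(k)\ge\frac15(H(1/k)+kd)$ and $N_F(r,\epsilon)\ge\frac15(H(\epsilon)+rd)$.*

*(b) If all leverage scores of $\mathcal U$ and $\mathcal V$ are at most $\epsilon$, then $N_F(r,\epsilon)=\Omega(rd/\epsilon)$.*

*(c) A non-adaptive algorithm for either problem needs at least $\frac23d_2\,h_1(\mathcal U)$ entries.*

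*Proof.* (a) Let $\eta=1/k$ or $\eta=\epsilon$, according to the problem, and let $\alpha\beta\ge\eta$. Let $S$ be $\alpha$-heavy for $\mathcal U$ and $T$ be $\beta$-heavy for $\mathcal V$, with unit witnesses $u$ and $v$.

Let $A$ equal $uv^T$ on $S\times T$ and zero elsewhere. Then $M$ has rank one, and
$$\|M\|_2^2\ge(u^TAv)^2\ge\eta\|A\|_F^2 .$$
So $\mathrm{OPT}_1^2\le(1-\eta)\|A\|_F^2$, and the output $0$ is incorrect for $A$. For the zero matrix, $0$ is the only correct output. Hence, on the zero matrix, the algorithm reads an entry of $S\times T$ with probability at least $1/3$.

Let $x_{ij}$ be three times the probability of reading entry $(i,j)$ of the zero matrix. For each heavy $T$, the weights $\big(\sum_{j\in T}x_{ij}\big)_i$ form an $\alpha$-cover of $\mathcal U$, so their total is at least $h_\alpha(\mathcal U)$. It follows that the weights $\big(\sum_ix_{ij}/h_\alpha(\mathcal U)\big)_j$ form a $\beta$-cover of $\mathcal V$. Thus $\sum_{i,j}x_{ij}\ge h_\alpha(\mathcal U)h_\beta(\mathcal V)$, and at least $H(\eta)/3$ entries are needed.

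For the second term, assume $d_2\ge d_1$ by symmetry. Let $\mathcal L=\mathcal X\otimes\mathcal V$ for some $r$-dimensional $\mathcal X\subseteq\mathcal U$, and let $A$ be a standard Gaussian element of $\mathcal L$. Then $\mathrm{OPT}_r=0$, so $A$ must be recovered exactly. After fewer than $rd_2$ entries, its conditional law has no atoms. So at least $rd_2\ge rd/2$ entries are needed, and the same argument applies with $k$. The two bounds together give (a).

(b) Keep $\mathcal L$, let $z=rd_2$ be its dimension, and let $\tau_{ij}$ be its leverage scores. Take $A=B+E$, where $B$ is standard Gaussian in $\mathcal L$ and the $E_{ij}\sim\mathcal N(0,\tau_{ij})$ are independent. Then $\mathbb E\|E\|_F^2=z$ and $\mathbb E\|PEQ\|_F^2\le\sum_{i,j}\tau_{ij}\nu_j\le\epsilon z$.

Since $\mathrm{OPT}_r\le\|E\|_F$, a correct output $X=CZR$ has $\|X-M\|_F^2\le\|PEQ\|_F^2+\epsilon\|E\|_F^2$. Also $M-B=PEQ$. Two applications of Markov's inequality give $\|X-B\|_F^2\le120\epsilon z$ with probability greater than $1/2$.

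After $N$ entries, the conditional law of $B$ is Gaussian with precision matrix $\mathrm{Id}+\Gamma$. Each entry adds at most 1 to $\operatorname{tr}\Gamma$. So the variance is at least $(1+2N/z)^{-1}$ in at least $z/2$ principal directions.

Among balls of a given radius, a Gaussian gives the most mass to the one centered at its mean. The median of $\chi^2_a$ is at least $a/3$. Therefore $120\epsilon z(1+2N/z)\ge z/6$. This proves (b) for $\epsilon$ below a constant, and (a) covers the remaining range.

(c) A 1-heavy set $S$ contains the support of a unit vector $u\in\mathcal U$. Let $A=uv^T$ with $v$ standard Gaussian in $\mathcal V$. Exact recovery requires at least $d_2$ entries in the rows $S$, so the expected number read there is at least $2d_2/3$. For a non-adaptive algorithm, the expected row counts do not depend on $A$. Divided by $2d_2/3$, they form a 1-cover of $\mathcal U$. □

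Given the covers, our algorithms use polynomially many arithmetic operations and SVDs. An optimal cover solves a linear program that depends only on $C$ or $R$, but this program may have exponentially many constraints. Any valid covers can be used instead, with $H$ replaced by the corresponding products of total weights.

## V. Examples

### A. Low Coherence Is Not Enough

Let $\mathcal U$ be spanned by the indicator vectors of $d_1$ equal disjoint blocks of rows, and define $\mathcal V$ in the same way. Both spaces have coherence 1, the least possible. Each block is 1-heavy, so $H(\eta)\ge d_1d_2$. By Theorem 4, $\Omega(d_1d_2)$ entries are needed even for rank one.

### B. One Random Side Is Enough

**Corollary 1.** *Let $R$ have independent standard Gaussian entries, with $n\ge d_2L^2/(c\epsilon)$. With probability $1-O(1/n)$ over $R$, the following holds for every $C$ and $r\le\min(d_1,d_2)$. Guarantee (1) can be achieved in polynomial time from $\tilde O(rd/\epsilon)$ entries. If $\epsilon=1/k$ with $k\le\min(d_1,d_2)$, then $N_2(k)=\tilde\Theta(kd)$.*

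*Proof.* The singular values of an $a\times b$ Gaussian matrix with $a\ge b$ lie in $\sqrt a\pm(\sqrt b+t)$ with probability at least $1-2e^{-t^2/2}$ [24]. By a union bound, with probability $1-O(1/n)$ we have $\sigma_{\min}(R)^2\ge n/4$ and
$$\|R(:,T)\|_2^2=O(d_2+|T|\log n)\quad\text{for all }T .$$

Let $\eta$ be the parameter of order $\epsilon/L^2$ used in Theorem 3. By the assumption on $n$, every $\beta$-heavy set with $\beta\ge\eta$ has $\Omega(\beta n/\log n)$ elements. So uniform weights of total $O(\log n/\beta)$ form a $\beta$-cover of $\mathcal V$.

Using the leverage-score covers (F2) for $\mathcal U$ gives $H(\eta)=O(d_1\log n/\eta)$. All these covers are explicit, and Theorems 3 and 4 apply. □

If $C$ is the identity, or spans the block space above, then $h_1(\mathcal U)=d_1$. By Theorem 4(c), every non-adaptive method then needs $\frac23d_1d_2$ entries. This includes sampling from any distribution computed from $C$ and $R$, as in [1]. With $R$ as in Corollary 1, $d_1=d_2$, and fixed $r$ and $\epsilon$, adaptivity lowers the count from $\Omega(d^2)$ to $\tilde O(d)$.

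## VI. Conclusion

For every pair $(C,R)$, the entry complexity of guarantee (2) is a search cost plus the number of unknowns, up to polylogarithmic factors in the count and in the argument of $H$. For fixed $\epsilon$, the same description holds for guarantee (1) at every rank, with a constant-factor change in the argument of $H$.

Three questions remain open. Our bounds for (1) need not match when $r$ and $1/\epsilon$ are both large. The upper and lower bounds evaluate $H$ at different arguments, which matters where $H$ changes abruptly. Finally, we do not know whether near-optimal covers can be computed efficiently.

## References

[1] Q. Luan and L. Zhao. Efficient CUR matrix decomposition via relative-error double-sided least squares solving. In *ICTAI*, 2020.

[2] X. Chen and E. Price. Active regression via linear-sample sparsification. In *COLT*, 2019.

[3] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

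[4] P. Drineas, M. W. Mahoney, and S. Muthukrishnan. Relative-error CUR matrix decompositions. *SIAM J. Matrix Anal. Appl.*, 30(2), 2008.

[5] C. Boutsidis and D. P. Woodruff. Optimal CUR matrix decompositions. *SIAM J. Comput.*, 46(2), 2017.

[6] S. Wang, Z. Zhang, and T. Zhang. Towards more efficient SPSD matrix approximation and CUR matrix decomposition. *JMLR*, 17, 2016.

[7] H. Ye, S. Wang, Z. Zhang, and T. Zhang. Fast generalized matrix regression with applications in machine learning. arXiv:1912.12008, 2019.

[8] A. Bakshi, N. Chepurko, and D. P. Woodruff. Robust and sample optimal algorithms for PSD low-rank approximation. In *FOCS*, 2020.

[9] M. Fahrbach, G. Fu, and M. Ghadiri. Subquadratic Kronecker regression with applications to tensor decomposition. In *NeurIPS*, 2022.

[10] P. Trunschke. Convergence bounds for nonlinear least squares and applications to tensor recovery. arXiv:2108.05237, 2021.

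[11] P. Jain and I. S. Dhillon. Provable inductive matrix completion. arXiv:1306.0626, 2013.

[12] M. Xu, R. Jin, and Z.-H. Zhou. Speedup matrix completion with side information: application to multi-label learning. In *NIPS*, 2013.

[13] X. Zhang, S. S. Du, and Q. Gu. Fast and sample efficient inductive matrix completion via multi-phase Procrustes flow. In *ICML*, 2018.

[14] Y. Yang and C. Ma. Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189, 2026.

[15] A. Krishnamurthy and A. Singh. On the power of adaptivity in matrix completion and approximation. arXiv:1407.3619, 2014.

[16] M. B. Giles. Multilevel Monte Carlo methods. *Acta Numerica*, 24, 2015.

[17] A. Frieze, R. Kannan, and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *J. ACM*, 51(6), 2004.

[18] P. Drineas, R. Kannan, and M. W. Mahoney. Fast Monte Carlo algorithms for matrices II: computing a low-rank approximation to a matrix. *SIAM J. Comput.*, 36(1), 2006.

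[19] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42(2), 1995.

[20] S. A. Goreinov, I. V. Oseledets, D. V. Savostyanov, E. E. Tyrtyshnikov, and N. L. Zamarashkin. How to find a good submatrix. In *Matrix Methods: Theory, Algorithms and Applications*. World Scientific, 2010.

[21] P. Jain, R. Meka, and I. S. Dhillon. Guaranteed rank minimization via singular value projection. In *NIPS*, 2010.

[22] V. Koltchinskii, K. Lounici, and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.*, 39(5), 2011.

[23] S. Aaronson. Quantum certificate complexity. *J. Comput. Syst. Sci.*, 74(3), 2008.

[24] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1. Elsevier, 2001.
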